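# Greedy Sequential Hungarian Algorithm for Assignment Problems with Continuous Covariates

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sequential assignment, a cohort of $n$ agents and $n$ tasks is matched in every round, and the utility must be learned from binary feedback. Shi and Mei (2022) combined upper confidence bounds with the Hungarian algorithm and proved a per-pair regret of $\widetilde O(\sqrt T)$ over $T$ rounds. We show that the Hungarian algorithm explores enough by itself. We assume independent covariates with bounded densities on a ball of fixed dimension $d$, a known compact parameter set on which the utility has a nonsingular mixed Hessian, and $n$ above a constant. For bilinear logistic utilities, a greedy algorithm then has regret logarithmic in $T$ at every parameter, with no margin or diversity condition. Averaged over the parameter, its regret is $O(1+n^{2/d-1}\log T)$. No algorithm improves this order for full interaction matrices, uniform covariates and $d\ge3$. Logarithmic regret extends to real-analytic features, on average and at almost every parameter. We also find the minimax rate, for $d\ge3$, of estimating the interaction from optimally matched cohorts with unknown smooth main effects and covariate-dependent nonresponse. One cohort allows consistent estimation when $d\ge5$, but not when $d=3$ or $4$.**

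## I. Introduction

The assignment problem asks for a one-to-one matching of agents to tasks with the largest total utility. For known utilities it is solved by the Hungarian algorithm (Kuhn, 1955). Motivated by mentoring programs, Shi and Mei (2022) studied a version in which new participants arrive in every round and the utility is a logistic function of their covariates. They ran the Hungarian algorithm on upper confidence bounds (UCB) and bounded the cumulative regret by $\widetilde O(\sqrt T)$.

Their stated aim was stronger: a nearly optimal assignment in every round. The natural way to serve every cohort is to assign it greedily, using the current estimate. The obstacle is that a large optimal matching is close to a deterministic map from agent covariates $x$ to task covariates $z$. Suppose that this map is $z=x$ and the log-odds of success are $x^\top\Theta z$. Data on the map say nothing about the antisymmetric part of $\Theta$, although that part determines how the matching should change. If the model also has unknown main effects $a(x)+b(z)$, such data say nothing about $\Theta$ at all.

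In this paper, we show that a finite optimal matching escapes this degeneracy. With high probability it contains order $n$ disjoint, well-conditioned local designs at scale $n^{-1/d}$. Under the assumptions listed in the abstract, this leads to four results.

1. In the bilinear model, a greedily assigned cohort carries information of order at least $n^{1-2/d}$ in every direction (Theorem 1).
2. The greedy regret in each round $t\ge2$ is then $O(n^{2/d-1}/t)$ on average over the parameter, and $O(n^{2/d}/t)$ at every parameter. The average bound extends to analytic features with a different power of $n$ (Theorem 2).
3. For full interaction matrices, uniform covariates and $d\ge3$, the average cumulative regret of the greedy algorithm is optimal in both $n$ and $T$ (Theorem 3).
4. Even with nonparametric main effects of smoothness above two, one optimally matched cohort determines $\Theta$ consistently when $d\ge5$. Under covariate-dependent nonresponse this fails for $d=3,4$ (Theorem 4).

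Three lines of earlier work are relevant. First, optimistic algorithms for contextual combinatorial semi-bandits have a leading regret term $\widetilde O(\sqrt{T/n})$ in our normalization, even for adversarial covariates (Takemura et al., 2021; Liu et al., 2024). Croissant (2026) obtains $\widetilde O(\sqrt T)$ for parametric bandit optimal transport, and Lin et al. (2026) study contextual matching markets under conditions on preference gaps.

Second, greedy contextual bandit algorithms succeed under smoothing, diversity or anti-concentration conditions on the arms (Kannan et al., 2018; Bastani et al., 2021; Kim and Oh, 2024), and can fail without suitable identifiability (Slivkins et al., 2025). Here $n!$ arms are generated by only $2n$ covariates, and the diversity of the selected pairs can vanish as $n$ grows.

Finally, Hazard and Kitagawa (2025) learn matching policies from randomized training data. The idea that the other participants in a finite market supply exogenous variation appears in Sørensen (2007). We quantify that variation by combining the geometry of Minty (1962) and McCann et al. (2012) with a counting argument.

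Section II formulates the problem, and Section III describes the methods. Section IV states the theorems, and Section V verifies their assumptions in examples. Section VI concludes. The proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $h=n^{-1/d}$ and $\mu(s)=1/(1+e^{-s})$. The closed unit ball of $\mathbb R^d$ is $B$. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. The mixed Hessian of $f(x,z)$ is $\nabla^2_{xz}f=(\partial_{x_i}\partial_{z_j}f)_{i,j}$. Positive constants $c,C,n_0$ may change between lines. They depend on the dimension and the fixed ingredients of the assumptions, but never on $n$, $t$, $T$ or the true parameter.

## II. Problem Formulation and Background

In round $t$, the player observes a cohort $x^t_1,\dots,x^t_n,z^t_1,\dots,z^t_n\in B$ and chooses a permutation $\delta_t$ of $[n]$. Given the past, the cohort and $\delta_t$, the outcomes $U^t_i$ are independent Bernoulli variables with means $u_{\theta^*}(x^t_i,z^t_{\delta_t(i)})$, where

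$$u_\theta(x,z)=\mu\big(\theta^\top\phi(x,z)\big).\tag{1}$$

The feature map $\phi:\mathbb R^{2d}\to\mathbb R^p$ is known and infinitely differentiable. The parameter $\theta^*$ belongs to a known compact subset $K$ of the unit ball of $\mathbb R^p$, of positive volume.

Our main case is the *bilinear model*, in which $\theta$ is a matrix $\Theta$, $\theta^\top\phi=x^\top\Theta z$, and

$$K=\{\Theta:\ |\Theta|\le1,\ \sigma_{\min}(\Theta)\ge s_0\},\qquad 0<s_0<d^{-1/2}.$$

Here $\Theta$ ranges either over diagonal matrices or over all $d\times d$ matrices. The diagonal version is the entrywise-product model of Shi and Mei. The *full* version is also an instance of their model, with covariates $x\otimes\mathbf 1$ and $\mathbf 1\otimes z$.

Following them, we measure regret per pair:

$$r_t=\max_\delta\frac1n\sum_{i=1}^n\Big[u_{\theta^*}(x^t_i,z^t_{\delta(i)})-u_{\theta^*}(x^t_i,z^t_{\delta_t(i)})\Big],\qquad R_T=\sum_{t=1}^Tr_t.\tag{2}$$

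We write $\bar r_t$ and $\bar R_T$ for their expectations when $\theta^*$ is uniform on $K$.

### A. Optimal assignment with known utilities

Fix $\Lambda\ge1$. Call a twice continuously differentiable score $\psi(x,z)$ *$\Lambda$-regular* if, on $B\times B$, the matrix $H=\nabla^2_{xz}\psi$ is $\Lambda$-Lipschitz and satisfies $\|H\|,\|H^{-1}\|\le\Lambda$. Call a set of disjoint agent-task pairs *$\Lambda$-stable* if, for some $\Lambda$-regular $\psi$, any two of its pairs satisfy

$$\psi(x,z)+\psi(x',z')\ge\psi(x,z')+\psi(x',z).\tag{3}$$

We use three facts.

(i) Every subset of an assignment that is optimal for a $\Lambda$-regular score is $\Lambda$-stable, because no exchange of partners can improve it.

(ii) If $\delta$ is optimal for $\psi$, linear programming duality gives prices $\pi_j$ such that $\delta(i)$ maximizes $\psi(x_i,z_j)-\pi_j$ over $j$, for every $i$.

(iii) If $d\ge3$ and all covariates are independent and uniform on $B$, then

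$$\mathbb E\min_\delta\frac1n\sum_i|x_i-z_{\delta(i)}|^2\le Ch^2.\tag{4}$$

For the cube, (4) follows from Goldman and Trevisan (2021, Theorem 1.1). It transfers to $B$ through the bi-Lipschitz, volume-preserving map between a ball and a cube (Griepentrog et al., 2008).

### B. Unknown main effects and nonresponse

Shi and Mei point out that the interaction drives the assignment but may be a minor part of the fitted model. They also note that only some pairs return their surveys. To address both points, Theorem 4 considers the success probability

$$u_t(x,z)=\mu\big(x^\top\Theta z+a_t(x)+b_t(z)\big),\qquad|\Theta|\le1.\tag{5}$$

Fix $\beta>2$ and $q=\lceil\beta\rceil-1$. The unknown functions $a_t,b_t$ have Hölder norm of order $\beta$ at most one on $[-2,2]^d$. That is, their derivatives up to order $q$ are bounded by one, and those of order $q$ are $(\beta-q)$-Hölder with constant one.

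Outcomes are observed on a $\Lambda$-stable set of pairs, the *respondents*. The score behind this set need not be known or related to $\Theta$. The score, the respondents and the main effects may all depend on the past and on the current covariates, but not on the current outcomes.

## III. Our Proposed Method

### A. Greedy assignment

Algorithm 1 has no confidence bonus and no randomized round. It refits the model only when $t$ is a power of two.

**Algorithm 1** Greedy Hungarian algorithm for model (1)

1. Choose any $\widehat\theta^1\in K$. Repeat steps 2–4 for $t=1,2,\dots$
2. If $t\ge2$ is a power of two, maximize the likelihood of rounds $t/2,\dots,t-1$ over $|\theta|\le1$, and let $\widehat\theta^t$ be a point of $K$ nearest to the maximizer. For other $t\ge2$, set $\widehat\theta^t=\widehat\theta^{t-1}$.
3. Observe the cohort. Use the Hungarian algorithm to find $\delta_t$ maximizing $\sum_iu_{\widehat\theta^t}(x^t_i,z^t_{\delta(i)})$.
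4. Observe the feedback.

### B. Estimating the interaction under unknown main effects

Partition $\mathbb R^{2d}$ into grid cubes $Q=w_Q+\ell[0,1)^{2d}$ of side $\ell=Lh$, and view each pair as a point $w=(x,z)$. For a degree $q$, put $D=\binom{2d+q}{q}$ and $m=4D$.

A *stencil* is a list of $D$ pairs $w_1,\dots,w_D$ in one cube $Q$ whose Vandermonde matrix

$$\Big(\big((w_j-w_Q)/\ell\big)^\alpha\Big)_{j\in[D],\,|\alpha|\le q}$$

has smallest singular value at least $\gamma$. Here $\alpha$ is a multi-index and $|\alpha|$ is its order. A *block* is an ordered $m$-tuple of pairs in one cube whose four consecutive quarters are stencils. The constants $L$ and $\gamma$ are supplied by Lemma 1 in the Appendix.

In each round and cube, split the respondents into as many disjoint $m$-tuples as possible, in index order, and keep the blocks. For each block, let $P_1,\dots,P_4$ be the polynomials of degree at most $q$ that interpolate the outcomes on its four stencils. Evaluate at $w_Q$ the quantities

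$$\begin{aligned}Y&=P_1(1-P_2)\nabla^2_{xz}P_3-(1-2P_1)\nabla_xP_2\,(\nabla_zP_3)^\top,\\ Z&=P_1(1-P_2)P_3(1-P_4).\end{aligned}\tag{6}$$

Summing over all blocks, set $\widehat\Theta=\sum Y/\sum Z$, or $\widehat\Theta=0$ if the denominator vanishes. This is a local analogue of differencing out additive effects in logit models (Graham, 2017).

## IV. Theoretical Results

**Assumption 1.** All covariates are independent, and each cohort is independent of the past. The agents have law $\mathcal P_X$ and the tasks have law $\mathcal P_Z$. Both laws have densities on $B$ bounded by $M$.

**Assumption 2.** The matrix $\nabla^2_{xz}u_\theta(x,z)$ is nonsingular for all $\theta\in K$ and $x,z\in B$.

**Assumption 3.** The features have *order* $k\ge1$. This means that for every nonzero $\theta\in\mathbb R^p$ there is a null set $N_\theta\subset B$ such that, whenever $x,z\in B\setminus N_\theta$, some derivative of $\theta^\top\phi$ of order between $0$ and $k$ is nonzero at $(x,z)$.

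The densities may be unknown and discontinuous, and their supports may be disconnected. Section V shows that the bilinear model satisfies Assumptions 2 and 3 with $k=1$. Put

$$\varepsilon_t^2=n^{2k/d-1}/t.$$

Our first result bounds the information in an optimal assignment, and hence the estimation error.

**Theorem 1.** Suppose Assumptions 1–3 hold and $n\ge n_0$. With probability at least $1-e^{-cn}$ over a cohort, every assignment $\delta$ that is optimal for some $\theta\in K$ satisfies

$$\lambda_{\min}\Big(\sum_{i=1}^n\phi(x_i,z_{\delta(i)})\phi(x_i,z_{\delta(i)})^\top\Big)\ge c\,n^{1-2k/d}.\tag{7}$$

For every $\theta^*\in K$, $t\ge2$ and $\lambda\ge0$, Algorithm 1 satisfies

$$P\big(|\widehat\theta^t-\theta^*|\ge\lambda\varepsilon_t\big)\le Ce^{-c\lambda^2}.\tag{8}$$

Our second result bounds the regret of each round.

**Theorem 2.** Suppose Assumptions 1–3 hold and $n\ge n_0$. Algorithm 1 has the following properties.

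(a) For all $t\ge2$ and $T\ge1$,

$$\bar r_t\le C\,\frac{n^{2k/d-1}}t,\qquad\bar R_T\le1+Cn^{2k/d-1}\log T.\tag{9}$$

Moreover, for each $n$ and $\eta\in(0,1)$, all $\theta^*\in K$ outside a set of volume at most $\eta$ satisfy $\mathbb E\,r_t\le C\varepsilon_t^2/\eta$ for every $t\ge2$.

(b) In the bilinear model, for every $\Theta^*\in K$ and $t\ge2$,

$$\mathbb E\,r_t\le C\min\Big\{\frac{n^{2/d}}t,\ \ \frac{n^{2/d-1}}t+\frac{(\log n)^{1/d}}{\sqrt{nt}}\Big\}.\tag{10}$$

The next result shows that deliberate exploration cannot improve (9) in general when $k=1$.

**Theorem 3.** Consider the full bilinear model with $d\ge3$, covariates uniform on $B$, and $n\ge n_0$. Every algorithm, randomized or not, satisfies for all $t,T\ge1$

$$\bar r_t\ge\frac{c}{1+(t-1)n^{1-2/d}+n\bar R_{t-1}},\qquad\bar R_T\ge c\big(1+n^{2/d-1}\log T\big).\tag{11}$$

Thus the optimal average regret has order $1+n^{2/d-1}\log T$, and Algorithm 1 attains it.

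Our last result concerns model (5). Let $\mathcal E_\rho$ be the event that at least $\rho nT$ outcomes are observed in $T$ rounds, and put

$$e_{n,T}=n^{2/d}\big((nT)^{-1/2}+n^{-\beta/d}\big).$$

**Theorem 4.** Consider the setting of Section II-B under Assumption 1, with $\rho\in(0,1]$, $n\ge n_0$ and $T\ge1$.

(a) For suitable $L$ and $\gamma$, the estimator of Section III-B satisfies, for all $\lambda\ge1$,

$$P\big(\mathcal E_\rho,\ |\widehat\Theta-\Theta|>C\lambda e_{n,T}\big)\le Ce^{-\lambda^2}+Ce^{-cn}.$$

(b) Let $d\ge3$ and $\rho<1$. For every estimator $\widetilde\Theta$ there is an instance with

$$P\big(\mathcal E_\rho,\ |\widetilde\Theta-\Theta|\ge c\min\{1,e_{n,T}\}\big)\ge1/4.$$

In this instance the covariates are uniform, $\Theta$ is diagonal, and every cohort is assigned optimally for the score $x^\top z$.

**Remark 1.** In the setting of Theorem 3, the optimal coefficient of $\log T$ in the total regret $n\bar R_T$ has order $n^{2/d}$. It grows with the cohort size because larger cohorts are matched more precisely, so each pair is less informative. The first bound in (11) also shows sharpness at moderate horizons. Any algorithm whose cumulative regret has the optimal order at all horizons has $\bar r_t\ge cn^{2/d-1}/t$ once $t\ge n^{2/d}$.

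**Remark 2.** For $d\ge3$, summing (10) gives, at every parameter,

$$\mathbb E R_T\le C+C\min\big\{n^{2/d}\log T,\ (\log n)^{1/d}\sqrt{T/n}\big\}.$$

The greedy algorithm thus retains the $\sqrt{T/n}$ guarantee of optimistic methods up to a logarithm, and improves it to a logarithmic one at long horizons.

**Remark 3.** For $T=1$, $d\ge5$ and $\beta\ge d/2$, the rate in Theorem 4 is $n^{2/d-1/2}$. One optimally matched cohort therefore has effective sample size $n^{1-4/d}$ for the interaction. The lower bound uses nonresponse that depends on the covariates, and its second term also uses main effects that depend on the cohort.

## V. Examples

We report no simulations. This section instead identifies models to which the theorems apply.

### A. Bilinear utilities

Put $s=x^\top\Theta z$. Since $\mu''(s)=-\mu'(s)\tanh(s/2)$,

$$H:=\nabla^2_{xz}u_\Theta=\mu'(s)\big[\Theta-\tanh(s/2)\,\Theta zx^\top\Theta\big].$$

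For $\Theta\in K$ and $x,z\in B$ we have $|s|\le1$, so $|\tanh(s/2)|\le1/2$. By the Cauchy–Schwarz inequality,

$$(\Theta v)^\top Hv\ge\tfrac12\mu'(1)|\Theta v|^2\quad\text{for all }v.\tag{12}$$

This proves Assumption 2. If $\Theta\in K$ is symmetric positive definite, the same argument in the inner product defined by $\Theta$ gives

$$c|v|^2\le v^\top Hv\le C|v|^2.\tag{13}$$

Assumption 3 holds with $k=1$ and $N_\Theta=B\cap\ker\Theta$, because $\nabla_x(x^\top\Theta z)=\Theta z$.

### B. Main effects and analytic features

The model $x^\top\Theta z+a(x)+b(z)$, with polynomials $a,b$ of bounded degree and $b(0)=0$, has order two. If $\Theta\ne0$, its mixed Hessian is nonzero. Otherwise a nonzero member of the model is a nonzero constant, or one of $\nabla a,\nabla b$ is a nonzero polynomial map. By continuity, Assumption 2 holds near any bilinear model from Section V-A.

More generally, any linearly independent real-analytic features have finite order. To see this, consider the set of $(\theta,x,z)$ with $|\theta|=1$ and $x,z\in B$ at which all derivatives of $\theta^\top\phi$ up to order $k$ vanish. These compact sets decrease in $k$ and have empty intersection, so one of them is empty. Theorem 2(a) therefore applies to every such model that satisfies Assumptions 1 and 2.

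## VI. Conclusions

With continuous covariates and a nondegenerate interaction, matching a finite random cohort produces enough variation for a greedy algorithm to learn. In the setting of Theorem 3, no exploration scheme improves its average regret by more than a constant factor.

Several limitations remain. First, the sharp regret rate is an average over the parameter. At an individual parameter our logarithmic bound is larger by a factor of $n$, and we do not claim that (9) is sharp for diagonal matrices or for $k\ge2$. Second, the constants and $n_0$ are large and depend on the dimension, and singular matrices are excluded. The theorems therefore do not contradict the gains from tuning a bonus that Shi and Mei observed in simulations. Finally, Theorem 4(b) does not cover complete response. For its first term, that case would follow from a sharp fourth-moment bound on the edges of the quadratic optimal matching in the ball.

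## Appendix: Proofs of Theorems

Sections A–D prove Theorems 1–4. Sections E and F prove the two lemmas used along the way.

### A. Proof of Theorem 1

The following lemma is the main tool.

**Lemma 1.** Fix $d,M,\Lambda,q$ and $\rho\in(0,1]$. There are $L,\gamma,n_0$ such that, under Assumption 1 and for $n\ge n_0$, a cohort has the following property with probability at least $1-e^{-n}$. Take any $\Lambda$-stable set of at least $\rho n$ pairs. In each grid cube, form as many disjoint ordered $m$-tuples of these pairs as possible, in any way. Then at least $\rho n/(4m)$ of the tuples are blocks.

We also need two interpolation bounds. If $P$ interpolates values $y_1,\dots,y_D$ on a stencil in $Q$, the condition on the Vandermonde matrix gives

$$|\partial^\alpha P(w_Q)|\le C\ell^{-|\alpha|}\max_j|y_j|,\qquad|\alpha|\le q.\tag{14}$$

Now let $y_j=f(w_j)$, where $f$ has bounded Hölder norm of order $\beta\in(q,q+1]$. Applying (14) to $f$ minus its Taylor polynomial at $w_Q$ gives

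$$|\partial^\alpha P(w_Q)-\partial^\alpha f(w_Q)|\le C\ell^{\beta-|\alpha|}.\tag{15}$$

*Proof of (7).* By Assumption 2 and compactness, the scores $u_\theta$, $\theta\in K$, are $\Lambda$-regular for a common $\Lambda$. Apply Lemma 1 with $q=k$ and $\rho=1$.

For a unit vector $v$, let $f_v=v^\top\phi$ and $J(v,w)=\max_{|\alpha|\le k}|\partial^\alpha f_v(w)|$. This function is Lipschitz on bounded sets. By (14) and (15) with $\beta=k+1$, every stencil satisfies

$$\max_j|f_v(w_j)|\ge c\ell^k\big(J(v,w_1)-C\ell\big).\tag{16}$$

For each unit $v_0$, choose an open set $O\supset N_{v_0}$ of volume at most $1/(32mM)$. The function $J(v_0,\cdot)$ is positive on the compact set $(B\setminus O)^2$. Hence $J(v,\cdot)$ is bounded away from zero there, uniformly for $v$ near $v_0$. Cover the unit sphere by finitely many such neighborhoods. We obtain $\tau>0$ and finitely many sets $O$ such that each unit $v$ has $J(v,\cdot)\ge\tau$ on $(B\setminus O)^2$ for one of them.

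Each $O$ contains at most $n/(16m)$ of the $2n$ covariates in expectation. By Hoeffding's inequality, each contains at most $n/(8m)$, except with probability $Ce^{-cn}$. For every unit $v$, at least $n/(8m)$ blocks then have no covariate in the corresponding $O$. For large $n$, (16) shows that each of these blocks contributes at least $c\ell^{2k}$ to $\sum_if_v(x_i,z_{\delta(i)})^2$. This proves (7), after increasing $n_0$. □

*Proof of (8).* The estimate $\widehat\theta^t$ uses a batch of $t'\ge t/4$ rounds. The probability that the event in (7) fails for at least half of them is at most $2^{t'}e^{-cnt'/2}\le e^{-c'nt}$. Otherwise the Gram matrix $G=\sum\phi_i\phi_i^\top$ of the batch satisfies $\lambda_{\min}(G)\ge c\varepsilon_t^{-2}$.

Condition on the earlier batches and on all covariates of this batch. Its assignments are then fixed, and its outcomes $U_i$ are independent. Put $S=\sum(U_i-\mathbb EU_i)\phi_i$. On the unit ball, the negative log-likelihood has Hessian at least $cG$. Its minimizer $\widetilde\theta$ therefore satisfies

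$$c\,|G^{1/2}(\widetilde\theta-\theta^*)|^2\le S^\top(\widetilde\theta-\theta^*).$$

Since $\theta^*\in K$, it follows that

$$|\widehat\theta^t-\theta^*|\le2|\widetilde\theta-\theta^*|\le C\varepsilon_t|G^{-1/2}S|.$$

Each coordinate of $G^{-1/2}S$ has the form $\sum a_i(U_i-\mathbb EU_i)$ with $\sum a_i^2=1$. Hoeffding's inequality now bounds the probability in (8) by $Ce^{-c\lambda^2}+e^{-c'nt}$. The error never exceeds $2$, so only $\lambda^2\le4\varepsilon_t^{-2}\le4nt$ matters. In that range the second term is absorbed by the first. □

### B. Proof of Theorem 2

The next lemma replaces a margin condition. Its principle, that a maximum of smooth functions has bounded curvature on average, also underlies perturbed-leader methods (Kalai and Vempala, 2005) and stability estimates for transport maps (Carlier et al., 2025).

**Lemma 2.** Let $V=\max_jg_j$ be a finite maximum of functions on $\mathbb R^N$. Suppose that each $g_j$ is $\kappa$-Lipschitz in each coordinate and that $g_j(y)+\kappa|y|^2/2$ is convex. Define

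$$D_{r,l}V(y)=V(y+re_l)+V(y-re_l)-2V(y)+\kappa r^2,\qquad D_rV=\frac1N\sum_{l=1}^ND_{r,l}V.$$

Then $D_{r,l}V\ge0$, and the following hold for every $r>0$.

(i) $\int_{-2}^2D_{r,l}V(y)\,dy_l\le6\kappa r^2$.

(ii) If $g_j(y')=V(y')$ and $|y-y'|_\infty\le r$, then $V(y)-g_j(y)\le D_{2Nr}V(y)$.

(iii) If $|y-y'|_\infty\le r$, then $D_rV(y')\le2D_{2Nr}V(y)$.

Let $\mathcal L(\theta,\theta')$ be the regret on one cohort, under $\theta$, of an assignment optimal for $\theta'$. The estimate $\widehat\theta^t$ is independent of cohort $t$, so we may bound $\mathbb E\mathcal L(\theta,\theta')$ for fixed $\theta'$ and then apply (8).

*Proof of (a).* Apply Lemma 2 in the variable $\theta\in\mathbb R^p$ to

$$g_\delta(\theta)=\frac1n\sum_iu_\theta(x_i,z_{\delta(i)}).\tag{17}$$

Since $\phi$ is bounded on $B\times B$, we may take $\kappa$ independent of $n$. Put $F(\theta)=\mathbb E\max_\delta g_\delta(\theta)$. Part (ii) gives $\mathbb E\mathcal L(\theta,\theta')\le D_{2pr}F(\theta)$ whenever $|\theta-\theta'|\le r$. Splitting the estimation error into intervals of length $\varepsilon_t$ gives

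$$\mathbb E\,r_t\le C\sum_{j\ge1}e^{-c(j-1)^2}D_{2pj\varepsilon_t}F(\theta^*).\tag{18}$$

By part (i), $\int_KD_rF\le Cr^2$. Integrating (18) gives $\bar r_t\le C\varepsilon_t^2$. Summing over $t$ and using $r_1\le1$ completes (9).

For the last claim, let $F^\sharp(\theta)=\sup_{r>0}r^{-2}D_rF(\theta)$. Radii $r\ge1$ contribute at most $3\kappa$. On each line in direction $e_l$, the second derivative of the convex function $F+\kappa|\cdot|^2/2$ is a measure $\nu$ with $\nu([-2,2])\le6\kappa$, and

$$D_{r,l}F(\theta)\le r\,\nu([\theta_l-r,\theta_l+r]).$$

The one-dimensional Hardy–Littlewood inequality states that the maximal function of a measure of mass $a$ exceeds $\lambda$ on a set of length at most $Ca/\lambda$. With Fubini's theorem, it gives $\operatorname{vol}\{\theta\in K:F^\sharp(\theta)>\lambda\}\le C/\lambda$. By (18), $\mathbb E\,r_t\le CF^\sharp(\theta^*)\varepsilon_t^2$ for all $t\ge2$, which proves the claim. □

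*Proof of (b).* Fix $\Theta,\Theta'\in K$, and write $\varepsilon=|\Theta-\Theta'|$ and $\mathcal L=\mathcal L(\Theta,\Theta')$. By (8) with $k=1$, it suffices to show

$$\mathbb E\mathcal L\le Cn\varepsilon^2\qquad\text{and}\qquad\mathbb E\mathcal L\le C\varepsilon\Big(\varepsilon+\big(\tfrac{\log n}n\big)^{1/d}\Big).\tag{19}$$

For the first bound, regard (17) as a function of $y=(\Theta^\top x_i)_{i\in[n]}\in\mathbb R^{nd}$. Lemma 2 applies with $N=nd$ and $\kappa=1/n$. Replacing $\Theta$ by $\Theta'$ moves each coordinate by at most $\varepsilon$, so $\mathcal L\le D_{2nd\varepsilon}V(y)$. The vectors $\Theta^\top x_i$ are independent of each other and of the tasks. They lie in $B$ and have densities at most $Ms_0^{-d}$. Part (i) therefore gives $\mathbb E\mathcal L\le C(n\varepsilon)^2/n$.

For the second bound, let $\delta$ and $\delta'$ be optimal for $\Theta$ and $\Theta'$. Take dual prices $\pi_j$ for $\delta$, and apply Lemma 2 on $\mathbb R^d$, with $\kappa=1$, to $g_j(x)=u_\Theta(x,z_j)-\pi_j$. Put

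$$s_i=V(x_i)-g_{\delta'(i)}(x_i)\ge0,\qquad d_i=|z_{\delta(i)}-z_{\delta'(i)}|.$$

The prices cancel in the sum, so $\mathcal L=n^{-1}\sum s_i$. The function $u_\Theta-u_{\Theta'}$ is $C\varepsilon$-Lipschitz in $z$. Optimality of $\delta'$ for $\Theta'$ thus gives $\mathcal L\le C\varepsilon n^{-1}\sum d_i$.

The function $V+|\cdot|^2/2$ lies above the tangent planes at $x_i$ of both $g_{\delta(i)}+|\cdot|^2/2$ and $g_{\delta'(i)}+|\cdot|^2/2$. Use one plane at $x_i+re_l$ and the other at $x_i-re_l$, in either order. This gives

$$D_{r,l}V(x_i)+s_i\ge r\,\big|\partial_lg_{\delta(i)}(x_i)-\partial_lg_{\delta'(i)}(x_i)\big|.$$

Integrating (12) along a segment shows that $|\nabla_xu_\Theta(x,z)-\nabla_xu_\Theta(x,z')|\ge c|z-z'|$. Hence $c\,r\,d_i\le D_rV(x_i)+s_i$, and

$$\mathcal L\le\frac{C_1\varepsilon}r\Big(\frac1n\sum_iD_rV(x_i)+\mathcal L\Big).\tag{20}$$

Take $r=2C_1\varepsilon+(\log n/n)^{1/d}$. If $r>1$, then $\varepsilon\ge c$ and the desired bound is trivial. Otherwise partition $\mathbb R^d$ into cubes of side $r$, and let $N_*$ be the largest number of agents in one cube. Average part (iii) over the cube containing each $x_i$, and then use part (i):

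$$\frac1n\sum_iD_rV(x_i)\le\frac{2N_*}{nr^d}\int_{[-2,2]^d}D_{2dr}V\le Cr^2\frac{N_*}{nr^d}.$$

At most $Cn$ cubes meet $B$, and each count is binomial with mean at most $Mnr^d$. Since $nr^d\ge\log n$,

$$\mathbb EN_*\le\log\mathbb Ee^{N_*}\le\log(Cn)+(e-1)Mnr^d\le Cnr^d.$$

As $C_1\varepsilon/r\le1/2$, (20) yields $\mathbb E\mathcal L\le C\varepsilon r$. This proves (19). □

### C. Proof of Theorem 3

As in the pricing lower bound of Broder and Rusmevichientong (2012), we bound the information gained by the regret paid. Here there is an additional term from the matching error (4).

*Proof.* Fix a closed ball $K'$ in the interior of $K$, and an antisymmetric matrix $A$ with $\|A\|=1$. For $\Theta\in K'$, write the polar decomposition $\Theta=SW$, with $S$ positive definite and $W$ orthogonal. Set

$$\Theta_\alpha=(S+\alpha A)W.$$

Polar factors are smooth functions of a nonsingular matrix. So for $|\alpha|$ below a constant, $\Theta\mapsto\Theta_\alpha$ maps $K'$ injectively into $K$ with Jacobian at least $1/2$.

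In Steps 1–3 we fix $\Theta$ and replace each $z$ by $Wz$. This preserves the uniform law, so we may take $W=I$. We use $g_\delta$ from (17) and $F=\mathbb E\max_\delta g_\delta$. For any rule $\delta$ that depends on the cohort and on independent randomness, define

$$\mathcal R(\delta,\Theta)=F(\Theta)-\mathbb Eg_\delta(\Theta),\qquad\Delta(\delta)^2=\mathbb E\frac1n\sum_i|x_i-z_{\delta(i)}|^2.$$

*Step 1: low regret forces close partners.* For symmetric positive definite $S\in K$, let

$$\Gamma_S(x,z)=u_S(x,x)+u_S(z,z)-2u_S(x,z).$$

With $v=z-x$, symmetry of $u_S$ gives

$$\Gamma_S(x,z)=\int_0^1\!\!\int_0^1v^\top\nabla^2_{xz}u_S(x+av,x+bv)\,v\,da\,db.$$

By (13), $c|x-z|^2\le\Gamma_S(x,z)\le C|x-z|^2$. The quantity $2g_\delta(S)+n^{-1}\sum_i\Gamma_S(x_i,z_{\delta(i)})$ does not depend on $\delta$. Together with (4), this gives

$$\Delta(\delta)^2\le C\big(h^2+\mathcal R(\delta,S)\big).\tag{21}$$

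*Step 2: no rule is good for both perturbations.* Write the polar decomposition $S+\alpha A=S_\alpha W_\alpha$. Then $S_\alpha\in K$, and $F(S+\alpha A)=F(S_\alpha)$ by rotation invariance. Let $\delta_0$ be optimal for $S$. For any rule $\delta$,

$$\mathcal R(\delta,S+\alpha A)\ge\chi(\alpha):=\mathbb Eg_{\delta_0}(S_\alpha)-\mathbb Eg_\delta(S+\alpha A),$$

and $\chi(0)=\mathcal R(\delta,S)=:\mathcal R_0$. Replacing the partner of each $x_i$ by $x_i$ itself turns $\chi$ into

$$\chi_\infty(\alpha)=\mathbb E\mu(x^\top S_\alpha x)-\mathbb E\mu(x^\top S_\alpha W_\alpha x)=\tfrac12\mathbb E\Gamma_{S_\alpha}(x,W_\alpha x)\ge c|W_\alpha-I|^2.$$

The antisymmetric part of $S_\alpha(W_\alpha-I)$ is $\alpha A$. Hence $\chi_\infty(\alpha)\ge c_1\alpha^2$, while $\chi_\infty(0)=0$.

The second derivatives in $\alpha$ of the integrands defining $\chi$ are Lipschitz in $z$. Therefore (21) gives

$$|\chi''-\chi_\infty''|\le C\big(\Delta(\delta_0)+\Delta(\delta)\big)\le C\big(h+\sqrt{\mathcal R_0}\big).$$

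Taking second differences, for $\varepsilon$ below a constant and $n\ge n_0$ we obtain

$$\begin{aligned}\mathcal R(\delta,\Theta_\varepsilon)+\mathcal R(\delta,\Theta_{-\varepsilon})&\ge2\mathcal R_0+2c_1\varepsilon^2-C\varepsilon^2\big(h+\sqrt{\mathcal R_0}\big)\\&\ge2c_1\varepsilon^2-C\varepsilon^2h-C^2\varepsilon^4/8\ \ge\ c_1\varepsilon^2.\end{aligned}\tag{22}$$

*Step 3: information.* Let $P_0$ and $P_\pm$ be the laws of the history before round $t$ under $\Theta$ and $\Theta_{\pm\varepsilon}$. Bernoulli laws with log-odds $s,s'$ have Kullback–Leibler divergence at most $(s-s')^2/8$. Also $|x^\top Az|=|x^\top A(z-x)|\le|z-x|$. The chain rule and (21), applied conditionally on each history, give

$$\mathrm{KL}(P_0\|P_\pm)\le C\varepsilon^2I_t(\Theta),\qquad I_t(\Theta):=(t-1)nh^2+n\,\mathbb E_\Theta R_{t-1}.$$

Inequality (22) holds for the rule used after every history. By Pinsker's inequality and the triangle inequality for total variation,

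$$\mathbb E_{\Theta_\varepsilon}r_t+\mathbb E_{\Theta_{-\varepsilon}}r_t\ge c_1\varepsilon^2\big(1-\mathrm{TV}(P_+,P_-)\big)\ge c_1\varepsilon^2\big(1-C\varepsilon\sqrt{I_t(\Theta)}\big).$$

*Step 4: averaging and summing.* Put $\bar I_t=(t-1)nh^2+n\bar R_{t-1}$. Average the last inequality over $K'$. The Jacobian bound and Jensen's inequality give $\bar r_t\ge c\varepsilon^2(1-C\varepsilon\bar I_t^{1/2})$. Choosing $\varepsilon$ to be a small multiple of $(1+\bar I_t)^{-1/2}$ proves the first bound in (11).

In particular $\bar R_T\ge\bar r_1\ge c$. This proves the second bound when $T\le n^2$, because $n^{2/d-1}\log T$ is then bounded.

Now let $T>n^2$. We may suppose that $\bar R_T\le n^{2/d-1}\log T$, since otherwise we are done. We have $n^{4/d-1}\log T\le T^{1/6}\log T\le C\sqrt T$. Hence $1+\bar I_t\le Ctn^{1-2/d}$ for $\sqrt T\le t\le T$. Summing $\bar r_t\ge cn^{2/d-1}/t$ over this range completes the proof. □

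### D. Proof of Theorem 4

*Proof of (a).* Take $L$ and $\gamma$ from Lemma 1 with $\rho/2$ in place of $\rho$. On $\mathcal E_\rho$, at least $\rho T/2$ rounds have at least $\rho n/2$ respondents. By Markov's inequality, the event of Lemma 1 fails in at most $\rho T/4$ rounds, except with probability $4e^{-n}/\rho$. Outside this exception, there are at least $cnT$ blocks on $\mathcal E_\rho$.

Condition on everything determined before the outcomes of round $t$, and write $u=u_t$. The polynomials from different stencils are independent. The mean of each is the interpolant of $u$, whose Hölder norm of order $\beta$ is bounded. Differentiating (5) gives the identity

$$u(1-u)\nabla^2_{xz}u-(1-2u)\nabla_xu\,(\nabla_zu)^\top=u^2(1-u)^2\,\Theta.$$

By (6) and (15), the conditional means of each block therefore satisfy

$$|\mathbb E(Y-Z\Theta)|\le C\ell^{\beta-2},\qquad\mathbb EZ\ge c.$$

By (14), $|Y|\le C\ell^{-2}$ and $|Z|\le C$.

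List the blocks round by round, padding each round with zeros to length $n$. The centered terms are martingale differences. By Azuma's inequality, on $\mathcal E_\rho$ and except with probability $Ce^{-\lambda^2}+Ce^{-cn}$,

$$\Big|\sum(Y-Z\Theta)\Big|\le C\lambda\ell^{-2}\sqrt{nT}+CnT\ell^{\beta-2},\qquad\sum Z\ge cnT.$$

Dividing proves the claim. □

*Proof of (b).* An assignment that maximizes $\sum x_i^\top z_{\delta(i)}$ minimizes the cost in (4). Let a pair respond if $|x_i-z_{\delta(i)}|\le C_2h$ and no other agent is within distance $c_2h$ of $x_i$.

By (4), the expected fraction of nonrespondents is at most $C/C_2^2+c_2^d$. Choose the constants to make this at most $(1-\rho)/8$. Markov's inequality then gives $P(\mathcal E_\rho)\ge7/8$. We compare $\Theta=\varepsilon I$ with $\Theta=-\varepsilon I$, using two choices of main effects.

First take $a_t(x)=\mp\varepsilon|x|^2/2$ and $b_t(z)=\mp\varepsilon|z|^2/2$. The log-odds are $\mp\varepsilon|x-z|^2/2$, so the divergence between the two laws of the data is at most $CnT\varepsilon^2h^4$. For

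$$\varepsilon=c\min\{1,h^{-2}(nT)^{-1/2}\},$$

both instances are admissible and their total variation distance is at most $1/4$.

Second, take a smooth function $\omega$ supported in $\{|x|\le1/4\}$ with $\omega(0)=1$. Add to the preceding $a_t$ the function

$$\pm\frac\varepsilon2\sum_{i\text{ responds}}|x_i-z_{\delta(i)}|^2\,\omega\Big(\frac{x-x_i}{c_2h}\Big).$$

The supports are separated by at least $c_2h/2$, so this function has Hölder norm at most $C\varepsilon h^{2-\beta}$. The instances are admissible for $\varepsilon=ch^{\beta-2}$. Every observed pair now has log-odds zero under both signs, so the two laws coincide.

In either construction, any estimator has error at least $\varepsilon$ with probability at least $3/8$ under one of the signs. Intersecting with $\mathcal E_\rho$ leaves probability at least $1/4$. The larger of the two values of $\varepsilon$ is at least $c\min\{1,e_{n,T}\}$. □

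### E. Proof of Lemma 1

*Proof. Step 1: stable sets occupy few cubes, in few possible ways.* We claim that there is $C_0=C_0(d,\Lambda)$ with the following property. For $\ell\le1$ and $N=C_0\ell^{-d}$, there is a deterministic family of at most $e^N$ collections, each of at most $N$ grid cubes, such that every $\Lambda$-stable set is covered by one collection.

We use the argument of Minty (1962) and McCann et al. (2012), uniformly over scores. Cover $B\times B$ by a bounded number of pieces of diameter at most $1/(4\Lambda^2)$, each a product of two convex subsets of $B$. Fix a finite $1/(4\Lambda)$-net of the matrices with $\|H\|,\|H^{-1}\|\le\Lambda$. For each regular score $\psi$ and each piece, some $H$ in the net satisfies $\|\nabla^2_{xz}\psi-H\|\le1/(2\Lambda)$ throughout the piece.

Take two pairs in this piece that satisfy (3), with differences $\Delta x$ and $\Delta z$. Since $|\Delta z|\le\Lambda|H\Delta z|$,

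$$0\le\int_0^1\!\!\int_0^1\Delta x^\top\nabla^2_{xz}\psi(x+a\Delta x,z+b\Delta z)\,\Delta z\,da\,db\le\Delta x^\top H\Delta z+\tfrac12|\Delta x||H\Delta z|.$$

In the coordinates $\xi=x+Hz$ and $\zeta=x-Hz$, this implies

$$|\Delta\xi|^2-|\Delta\zeta|^2=4\Delta x^\top H\Delta z\ge-\tfrac12\big(|\Delta\xi|^2+|\Delta\zeta|^2\big).$$

Thus $|\Delta\zeta|\le\sqrt3\,|\Delta\xi|$. Extending each coordinate and truncating, we see that the pairs in the piece lie on a graph $\zeta=g(\xi)$. Here $g$ maps $[-1-\Lambda,1+\Lambda]^d$ into itself and has $\sqrt3$-Lipschitz coordinates.

This class of maps has an $\ell$-net in the uniform norm of size at most $\exp(C\ell^{-d})$ (Kolmogorov and Tikhomirov, 1961). The change of coordinates and its inverse have bounded norms. So the $\ell$-neighborhood of each graph in the net meets at most $C\ell^{-d}$ grid cubes. Choosing one matrix and one graph for each piece proves the claim.

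*Step 2: there are many tuples.* Choose $L$ so that $N=C_0n/L^d\le\rho n/(2m)$, and $n_0$ so that $\ell\le1$. Fewer than $m$ pairs are left over in each occupied cube. A stable set of at least $\rho n$ pairs therefore gives at least $\rho n/(2m)$ tuples.

*Step 3: few tuples can be bad.* Call a tuple within one cube *bad* if it is not a block. Let $\eta(\gamma)$ be the volume of the set of rescaled bad configurations in $[0,1)^{2dm}$. The Vandermonde determinant is a nonzero polynomial, so $\eta(\gamma)\to0$ as $\gamma\to0$.

Fix a collection from Step 1, and a list of $m$ index pairs with distinct agents and distinct tasks. The $2m$ covariates involved are independent. The probability that they form a bad tuple in a cube of the collection is therefore at most

$$N(M^2\ell^{2d})^m\eta(\gamma).$$

These events are independent for lists that share no agent and no task. Put $s=\lceil\rho n/(4m)\rceil$, so that $N\le2s$. There are at most $n^{2ms}/s!$ unordered families of $s$ such disjoint lists. Using $n\ell^d=L^d$ and $s!\ge(s/e)^s$, the probability that some collection contains $s$ disjoint bad tuples is at most

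$$e^N\,\frac{\big[N(ML^d)^{2m}\eta(\gamma)\big]^s}{s!}\le\big[2e^3(ML^d)^{2m}\eta(\gamma)\big]^s.$$

Choose $\gamma$ so that the last bracket is at most $e^{-4m/\rho}$. The probability is then at most $e^{-n}$.

The union bound ranges over all index pairs, so it is valid however the stable set depends on the covariates. Outside the exceptional event, at most $s-1<\rho n/(4m)$ of the tuples from Step 2 are bad. At least $\rho n/(4m)$ are therefore blocks. □

### F. Proof of Lemma 2

*Proof.* The function $\Phi=V+\kappa|\cdot|^2/2$ is convex, and $D_{r,l}V$ is its second difference. Hence $D_{r,l}V\ge0$.

For (i), restrict $V$ to a coordinate line. The integral of its second difference over $[-2,2]$ equals

$$\int_0^r\big[V(2+a)-V(2+a-r)-V(-2+a)+V(-2+a-r)\big]\,da\le2\kappa r^2.$$

The constant term contributes a further $4\kappa r^2$.

For the other parts, subtract from $\Phi$ a supporting affine function at $y$. This gives a convex function $\Phi_0\ge0$ with $\Phi_0(y)=0$ and the same second differences. If $|v|_\infty\le2r$, then $y+v$ is a convex combination of $y$ and the points $y\pm2Nre_l$, where each of the latter has weight at most $1/N$. Therefore

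$$0\le\Phi_0(y+v)\le D_{2Nr}V(y).\tag{23}$$

Applying (23) at the points $y'\pm re_l$, and using $\Phi_0(y')\ge0$, proves (iii).

For (ii), the convex function $\tilde g=g_j+\kappa|\cdot|^2/2$ lies below $\Phi$ and equals it at $y'$. Thus

$$\tilde g(y)\ge2\tilde g(y')-\tilde g(2y'-y)\ge2\Phi(y')-\Phi(2y'-y).$$

It follows that

$$V(y)-g_j(y)\le\Phi(y)-2\Phi(y')+\Phi(2y'-y)\le\Phi_0(2y'-y),$$

and (23) completes the proof. □
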